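# Decentralized Min-Max Optimization with Unequal Private Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Huang and Pu study a decentralized min-max problem in which each agent has its own maximization variable and constraint set. Their bounds use one condition number and one diameter for all agents. We let agent $i$ have its own condition number $\kappa_i\le\infty$ and diameter $D_i$, and show that the communication cost depends on where the ill-conditioned agents sit. On a graph of diameter $R$, our method finds an $\varepsilon$-stationary point in $\mathcal O((R+\mathcal T_\varepsilon)\varepsilon^{-2})$ rounds. Here $\mathcal T_\varepsilon$ is an explicit facility-location cost. It interpolates between the square root of the moment of inertia of the masses $\kappa_i/n$ and the $1$-median cost of the masses $D_i/(n\varepsilon)$. For zero-respecting algorithms with unlimited local computation, this bound is optimal up to constants on paths, rings and grids, for every choice of the $\kappa_i$ and $D_i$. When $\mathcal T_\varepsilon$ is large compared with $R$, it is also optimal on all planar graphs, and within a factor $\mathcal O(\log n)$ on every graph. In particular, one merely concave maximizer leaves the rate at $\varepsilon^{-2}$, while two raise it to $\varepsilon^{-3}$.

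## 1 Introduction

Robust learning trains a model against an adversary, which leads to a min-max problem. When the data are spread over a network, each agent faces an adversary of its own. You, Huang and Pu [1] model this by

$$
\min_{x\in\mathbb R^d}\ \Phi(x):=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x):=\max_{y_i\in\mathcal Y_i}f_i(x,y_i), \tag{1.1}
$$

where only agent $i$ knows $f_i$ and $\mathcal Y_i$. Each $f_i$ is $L$-smooth and may be nonconvex in $x$.

The inner problems need not be equally hard. In the Wasserstein robustness model [2], the concavity modulus $\mu_i$ is the gap between the strength of the penalty and the curvature of the local loss, so it varies with the local data. An agent that guards against the worst reweighting of its samples has a linear inner problem, so $\mu_i=0$. With a shared variable $y$, the moduli would be averaged before the maximization. In (1.1) they are not.

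We therefore ask: *given the graph, the condition numbers $\kappa_i=L/\mu_i$ and the diameters $D_i$ of the sets $\mathcal Y_i$, how many communication rounds does (1.1) require?*

Let $\rho$ be the hop distance. Up to a factor of two, the quantity $\mathcal T_\varepsilon$ that governs the answer is the smallest $T$ for which some agent $v$ satisfies

$$
\frac1n\sum_{i\ne v}\min\left\{\frac{\kappa_i\,\rho(v,i)^2}{T^2},\ \frac{LD_i\,\rho(v,i)}{\varepsilon T}\right\}\le 1. \tag{1.2}
$$

Each maximizer is charged according to its distance from a best hub $v$. The maximizer of the hub itself is free.

### 1.1 Related Works

In the centralized nonconvex strongly concave (NC-SC) setting, gradient descent ascent takes $\mathcal O(\kappa^2\varepsilon^{-2})$ iterations [3]. Acceleration gives $\tilde{\mathcal O}(\sqrt\kappa\,\varepsilon^{-2})$ [4], which is nearly optimal [5, 6, 7]. Without strong concavity, the rate $\tilde{\mathcal O}(D\varepsilon^{-3})$ in [4] was recently matched in [8].

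Private maximizers are treated over graphs in [9, 1] and with a server in [10]. The DGTA method of [1] takes $\mathcal O((\kappa^2/\sqrt{1-\lambda}+\kappa/(1-\lambda)^2)\varepsilon^{-2})$ rounds, where $\kappa=\max_i\kappa_i$ and $1-\lambda$ is the spectral gap. Better bounds follow by running centralized methods over a spanning tree, as in [11, 12]. Table 1 lists these as the strongest baselines we know. None of these bounds changes when the agents are permuted.

For decentralized minimization, the standard lower bounds split a chain function between two distant groups of agents [13, 11, 12, 14]. Unequal local constants in convex problems are studied in [15, 16], and the rate in [15] combines them with the topology through a spectral quantity. Graph-dependent optimal times for unequal processors and links appear in [17, 18], and [17] also selects a pivot agent. We know of no matching bounds for a prescribed placement of the $\kappa_i$ and $D_i$.

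We use several known tools. The algorithm combines a proximal outer loop, a quadratic consensus penalty [20], FISTA [21] and the path argument for Poincaré inequalities [22]. Our nonconvex chain is a variant of that of Carmon et al. [23]. Lemma 3.3 concerns a weighted form of the spread constant [24], and it adapts Rabinovich's argument for embedding metrics into the line [25].

### 1.2 Main Contribution

We make three contributions.

Firstly, we give a deterministic method that takes $\mathcal O((R+\mathcal T_\varepsilon)\varepsilon^{-2})$ rounds on every connected graph. It sends one vector in each direction per link and round. This bound is never worse in order than the spanning-tree baselines, and it can be better by an unbounded factor.

Secondly, we prove a lower bound for the given graph and the given parameters. On paths, rings and grids it matches the upper bound with no logarithmic loss. This covers any mixture of strongly concave and merely concave agents.

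Thirdly, we introduce a hard instance in which all agents resist progress at once, each according to its own position and parameters. A chain split between two groups uses a single distance, whereas this instance recovers the whole sum in (1.2).

| Method | Rounds, in units of $\varepsilon^{-2}$ |
|---|---|
| DGTA [1] | $\mathcal O(\kappa^2/\sqrt{1-\lambda}+\kappa/(1-\lambda)^2)$ |
| [4] over a spanning tree | $\tilde{\mathcal O}(R+R\min\{\sqrt\kappa,\ \max_iD_i/\varepsilon\})$ |
| Proximal point with [11] | $\tilde{\mathcal O}(R\sqrt{\bar\kappa})$ |
| This work | $\mathcal O(R+\mathcal T_\varepsilon)$ |
| This work, lower bound on paths, rings and grids | $\Omega(R+\mathcal T_\varepsilon)$ |

*Table 1. Communication bounds for (1.1), with $L$ and initial errors suppressed. The last three rows allow exact local solves. One always has $\mathcal T_\varepsilon\le R\min\{\sqrt{\bar\kappa},\,2L\bar D/\varepsilon\}$.*

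### 1.3 Notation

The agents form the set $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. A bar denotes an average over the agents, as in $\bar\kappa$ and $\bar D$. Bold letters denote stacked vectors $\mathbf w=(w_i)_{i\in\mathcal N}$, and $\mathbf 1$ is the all-ones vector. Unmarked norms are Euclidean.

### 1.4 Organization

Section 2 gives the model and the algorithms. Section 3 states the lemmas, which are proved in the appendix. Section 4 derives the main results, Section 5 works out the ring, and Section 6 concludes.

## 2 Setup and Algorithms

### 2.1 Assumptions

**Assumption 2.1.** The graph $\mathcal G$ on $\mathcal N$ is undirected and connected, with hop distance $\rho$ and diameter $R$.

**Assumption 2.2.** Each $\mathcal Y_i$ is convex and compact, contains $0$, and has diameter at most $D_i\in(0,\infty)$. The gradient of $f_i$ is $L$-Lipschitz on $\mathbb R^d\times\mathcal Y_i$. Each $f_i(x,\cdot)$ is $\mu_i$-strongly concave, with $0\le\mu_i\le L/2$. Finally, $\Phi(0)-\inf\Phi\le\Delta$.

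The condition $\mu_i\le L/2$ can always be met by doubling $L$. We call $(\mu_i,D_i)_{i\in\mathcal N}$ the *profile*. The graph, $L$ and the profile are known in advance.

Each $\Phi_i+\frac L2\|\cdot\|^2$ is a maximum of convex functions. Hence

$$P_z(x):=\Phi(x)+L\|x-z\|^2$$

is $L$-strongly convex. Let $z^+$ be its minimizer, so that $2L(z-z^+)\in\partial\Phi(z^+)$. We call $z$ *$\varepsilon$-stationary* if $2L\|z-z^+\|\le\varepsilon$. This is the usual Moreau envelope criterion [19]. When all $\mu_i>0$, we also treat the criterion $\|\nabla\Phi(z)\|\le\varepsilon$ of [1].

The effect of agent $i$'s maximizer is measured by

$$h_i(s):=\max_{0\le t\le D_i}\left\{Lst-\frac{\mu_i}2t^2\right\},\qquad s\ge0.$$

This function is continuous, convex and strictly increasing, with $h_i(0)=0$. For $s>0$, the ratio $h_i(s)/s^2$ is nonincreasing, and

$$\tfrac12\min\{L\kappa_is^2,\ LD_is\}\le h_i(s)\le\min\{\tfrac12L\kappa_is^2,\ LD_is\}. \tag{2.1}$$

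Let $\hat y_i(x)$ be the maximizer of $f_i(x,\cdot)$ of least norm.

**Lemma 2.1.** *Let $g_i=\nabla_xf_i(u,\hat y_i(u))$. For every $w$,*

$$-\frac L2\|w\|^2\le\Phi_i(u+w)-\Phi_i(u)-\langle g_i,w\rangle\le\frac L2\|w\|^2+h_i(\|w\|).$$

*Proof.* See Appendix A.1.

For $r\in\mathbb R^n$, define

$$
\|r\|_\varepsilon:=\inf\left\{T>0:\ \frac1n\sum_{i=1}^nh_i\!\left(\frac{\varepsilon|r_i|}{LT}\right)\le\frac{\varepsilon^2}{2L}\right\},
\qquad
\mathcal T_\varepsilon:=\min_{v\in\mathcal N}\|\rho(v,\cdot)\|_\varepsilon. \tag{2.2}
$$

This is a norm, being the gauge of a symmetric convex body, and it is monotone in each $|r_i|$. For $r\ne0$, the inequality in (2.2) is an equality at $T=\|r\|_\varepsilon$. By (2.1), $\mathcal T_\varepsilon$ lies between the value defined by (1.2) and twice that value.

Two cases are explicit. First,

$$\mathcal T_\varepsilon\le\mathcal T_0:=\min_v\Big(\frac1n\sum_{i\ne v}\kappa_i\,\rho(v,i)^2\Big)^{1/2},$$

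with equality for small $\varepsilon$ whenever $\mathcal T_0<\infty$. Second, if all $\mu_i=0$, then

$$\mathcal T_\varepsilon=\frac{2L}{n\varepsilon}\min_v\sum_iD_i\,\rho(v,i).$$

The lower bounds concern the following class of algorithms.

**Assumption 2.3 (zero-respecting algorithms).** An agent *knows* a coordinate once that coordinate is nonzero in a vector it has obtained. Initially it knows none. Between rounds, agent $i$ may choose any finite number of points $(x,y)$ supported on known coordinates, adaptively and possibly at random. At each point it may obtain $f_i$ and $\nabla f_i$ (if $y\in\mathcal Y_i$), $\hat y_i(x)$, $\mathrm{Proj}_{\mathcal Y_i}(y)$, and $\mathrm{prox}_{\eta\Phi_i}(x)$ for $0<\eta<1/L$. In a round it may send its neighbors any number of scalars, and of $x$-vectors supported on known coordinates. The output is supported on the known coordinates of some agent.

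This class contains DGTA started at zero, together with its accelerated and local-update variants. Local work is not counted. Let $\mathcal C_\varepsilon$ be the least number of rounds in which such an algorithm finds an $\varepsilon$-stationary point on every instance, of any dimension, with the given graph, profile, $L$ and $\Delta$.

We also need a standard graph parameter. For $\alpha\ge1$, call $\mathcal G$ *$\alpha$-decomposable* if, for every $s>0$, there is a random partition of $\mathcal N$ such that:

- every cell has $\rho$-diameter at most $s$;
- for each $i$, the ball $\{j:\rho(i,j)\le s/\alpha\}$ lies in one cell with probability at least $1/2$.

Every graph is $\mathcal O(\log n)$-decomposable [26]. Graphs excluding a fixed minor, such as trees and planar graphs, are $\mathcal O(1)$-decomposable [27]. So are graphs of bounded doubling dimension, such as grids of fixed dimension [28]. See [29] for these results in this form.

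### 2.2 Algorithms

The method replaces consensus by a quadratic penalty on a tree. A link gets a large weight only if ill-conditioned agents use it to reach the hub.

Fix a hub $v$, a shortest-path tree rooted at $v$, and numbers $\tilde\kappa_i\in[0,\infty)$ for $i\ne v$. Write $r_i=\rho(v,i)$, and set

$$
I:=\frac1n\sum_{i\ne v}(\tilde\kappa_i+3)r_i^2,\qquad
\delta:=\frac1n\sum_{i\ne v}\sup_{s\ge0}\Big\{h_i(s)-\frac{L\tilde\kappa_i}2s^2\Big\}.
$$

For a tree link $e$, let $\mathcal N_e$ be the set of agents whose path to $v$ uses $e$. Define

$$c_e:=\frac Ln\sum_{i\in\mathcal N_e}(\tilde\kappa_i+3)r_i,\qquad m_i:=2\sum_{e\ni i}c_e.$$

Agent $i$ belongs to exactly $r_i$ of the sets $\mathcal N_e$. Therefore

$$\sum_ec_e=LI,\qquad\sum_im_i=4LI. \tag{2.3}$$

Given a base point $u$, with $g_i$ as in Lemma 2.1, agent $i$ works with the convex function

$$B_i(w):=\Phi_i(u+w)-\Phi_i(u)-\langle g_i,w\rangle+L\|w\|^2.$$

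Subtracting $g_i$ plays the role of gradient tracking, so no bound on data heterogeneity is needed.

**Algorithm 1: $\mathrm{Step}(z,u)$.**

1. The hub broadcasts $u$. The $g_i$ are summed along the tree, and the hub forms $g=\frac1n\sum_ig_i+2L(u-z)$.
2. Set $w_i^0=s_i^0=0$, $\gamma_0=1$ and $N=\lceil6\sqrt I\rceil$.
3. For $t=0,\dots,N-1$, each agent sends $b_i=w_i^t+(s_i^t-w_i^t)/\gamma_t$ to its tree neighbors and computes
$$
\begin{aligned}
d_i&=\sum_{e=\{i,j\}}c_e(b_i-b_j)+\mathbb 1_{\{i=v\}}\,g,\\
w_i^{t+1}&=\arg\min_w\Big\{\tfrac1nB_i(w)+\langle d_i,w\rangle+\tfrac{m_i}2\|w-b_i\|^2\Big\},\\
s_i^{t+1}&=w_i^t+\gamma_t(w_i^{t+1}-w_i^t),\qquad\gamma_{t+1}=\tfrac12\Big(1+\sqrt{1+4\gamma_t^2}\Big).
\end{aligned}
$$
4. The hub returns $u+\frac12w_v^N$.

The local minimization is a proximal step on $\Phi_i$ with $\eta=1/(2L+nm_i)$, so Assumption 2.3 holds. One call takes at most $N+2R$ rounds.

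**Algorithm 2: Hub Proximal Descent (HPD).**

1. Choose $v$ attaining $\mathcal T_\varepsilon$. For $i\ne v$, set $\ell_i=\varepsilon r_i/(16L\mathcal T_\varepsilon)$ and $\tilde\kappa_i=2h_i(\ell_i)/(L\ell_i^2)$.
2. Starting from $z^0=0$, compute $z^{j+1}=\mathrm{Step}(z^j,z^j)$. Evaluate $\Phi$ at each iterate by summing along the tree.
3. Output the first $z^j$ with $\Phi(z^j)-\Phi(z^{j+1})\le\varepsilon^2/(64L)$.

## 3 Preliminary Analysis

We begin with the upper bound. The loop in Algorithm 1 is FISTA applied to

$$J(\mathbf w):=\langle g,w_v\rangle+\frac1n\sum_iB_i(w_i)+\frac12\sum_{e=\{i,j\}}c_e\|w_i-w_j\|^2.$$

The first lemma shows that the agents need not reach consensus, provided the hub takes only half of its step.

**Lemma 3.1.** *For every $\mathbf w$, we have $P_z(u+\frac12w_v)-P_z(u)\le\frac12(J(\mathbf w)+\delta)$.*

*Proof.* See Appendix A.2.

**Lemma 3.2.** *The point $u'=\mathrm{Step}(z,u)$ satisfies*

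$$P_z(u')\le P_z(u)-\tfrac14\big(P_z(u)-P_z(z^+)\big)+\tfrac12\delta.$$

*Proof.* See Appendix A.3.

For the lower bound, we first place the agents on a line. For $\phi\in\mathbb R^n$, let

$$S(\phi):=\min_{a\in\mathbb R}\|\phi-a\mathbf 1\|_\varepsilon.$$

**Lemma 3.3.** *If $\mathcal G$ is $\alpha$-decomposable, there is $\phi\in\{0,\dots,R\}^n$ with $|\phi_i-\phi_j|\le1$ on every link and $S(\phi)\ge\mathcal T_\varepsilon/(68\alpha)$.*

*Proof.* See Appendix A.4.

Fix such a $\phi$. For the next three lemmas, suppose that $M$ is a multiple of $16$ and that

$$16R\le M\le\frac{S(\phi)}{64},\qquad K:=\Big\lfloor\frac{L\Delta}{46000\,\varepsilon^2}\Big\rfloor\ge1. \tag{3.1}$$

The coordinates of the hard instance are discrete lines in a position-time plane. Each agent couples the lines that cross its position at the same time.

Let $\xi_1,\xi_2$ be uniform on $[0,1)$ and let $s$ be uniform on $\mathbb Z_M$, all independent. The random function

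$$\theta(r):=\lfloor\xi_1r+\xi_2\rfloor,\qquad r=0,\dots,R,$$

has finitely many realizations. It satisfies $\theta(0)=0$ and has increments in $\{0,1\}$. Let $\mathcal H$ be the space of real functions of $(s,\theta)$, with inner product $\mathbb E[ww']$. Its coordinate vectors are the normalized indicators of the outcomes of positive probability. Agent $i$ is given the clock $\tau_i$ and the orthogonal projection $A_i$ defined by

$$\tau_i:=s+\theta(\phi_i)\in\mathbb Z_M,\qquad A_iw:=w-\mathbb E[w\mid\tau_i].$$

The primal variable is $x=(x^1,\dots,x^K)\in\mathcal H^K$, and $A_i$ acts on each block. Let $\Pi$ replace each block by its mean, and put $x_\perp=x-\Pi x$.

The next lemma is the key estimate. Unless every block of $x$ is constant, each agent sees a residual proportional to its distance from one common position.

**Lemma 3.4.** *For every $x\in\mathcal H^K$ there is $a\in\mathbb R$ such that*

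$$\|A_ix\|\ge\frac{|\phi_i-a|}{M}\,\|x_\perp\|\qquad\text{for all }i\in\mathcal N.$$

*Proof.* See Appendix A.5.

We now join the blocks into a nonconvex chain. Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define

$$G(q,p):=\psi(-q)\big(\tfrac\pi2-\arctan p\big)-\psi(q)\big(\tfrac\pi2+\arctan p\big).$$

Direct differentiation gives

$$|G|\le\pi,\qquad\partial_qG\le0,\qquad\partial_pG=-\frac{\psi(|q|)}{1+p^2},\qquad\nabla G(0,p)=0. \tag{3.2}$$

Moreover, $\nabla G$ is Lipschitz with constant $6\pi+\frac32<21$.

The events $\mathrm{In}=\{-M/8\le s<M/8\}$ and $\mathrm{Out}=\{3M/8\le s<5M/8\}$ are disjoint, and each has probability $1/4$. With $\sigma=2400\varepsilon/L$, put

$$p_k(x)=\frac{\mathbb E[x^k\mid\mathrm{In}]}\sigma,\qquad q_k(x)=\frac{\mathbb E[x^k\mid\mathrm{Out}]}\sigma,\qquad q_0=1.$$

The hard instance is

$$
\begin{aligned}
F(x)&=6\varepsilon\sigma\sum_{k=1}^KG(q_{k-1}(x),p_k(x)),\\
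f_i(x,y)&=F(x)+\frac L4\langle y,A_ix\rangle-\frac{\mu_i}2\|y\|^2,\qquad
\mathcal Y_i=\{y\in\mathcal H^K:\|y\|\le D_i/2\}.
\end{aligned} \tag{3.3}
$$

**Lemma 3.5.** *Instance (3.3) satisfies Assumption 2.2. If $q_K(x)=0$, then $x$ is not $\varepsilon$-stationary, and every element of $\partial\Phi(x)$ has norm greater than $\varepsilon$.*

*Proof.* See Appendix A.6.

**Lemma 3.6.** *On instance (3.3), any output of a zero-respecting algorithm after fewer than $KM/8$ rounds satisfies $q_K(x)=0$.*

*Proof.* See Appendix A.7.

The term $R$ comes from the known two-group argument [13, 14], which we record for our oracle.

**Lemma 3.7.** *Let $\nu>0$. Suppose two sets of at least $\nu n$ agents are at distance at least $\nu R$, and $\nu L\Delta\ge10^5\varepsilon^2$. Then $\mathcal C_\varepsilon=\Omega(\nu^2RL\Delta/\varepsilon^2)$ for every profile. The same bound holds for the criterion $\|\nabla\Phi\|\le\varepsilon$.*

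*Proof.* See Appendix A.8.

## 4 Main Results

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, HPD outputs an $\varepsilon$-stationary point within*

$$\mathcal O\Big((R+\mathcal T_\varepsilon)\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big)$$

*rounds. If all $\mu_i>0$, a point with $\|\nabla\Phi\|\le\varepsilon$ is obtained with $\mathcal O((R+\mathcal T_0)\log\bar\kappa)$ additional rounds. The hidden constants are numerical.*

*Proof.* Since $h_i$ is increasing and $h_i(s)/s^2$ is nonincreasing, we have $h_i(s)\le h_i(\ell_i)+\frac L2\tilde\kappa_is^2$ for all $s\ge0$. Convexity and (2.2) then give

$$\delta\le\frac1n\sum_{i\ne v}h_i(\ell_i)\le\frac{\varepsilon^2}{32L}.$$

It follows that

$$\frac1n\sum_{i\ne v}\tilde\kappa_ir_i^2=\frac{512L\mathcal T_\varepsilon^2}{\varepsilon^2}\cdot\frac1n\sum_{i\ne v}h_i(\ell_i)\le16\mathcal T_\varepsilon^2.$$

Thus $I\le16\mathcal T_\varepsilon^2+3R^2$, and each outer iteration takes $\mathcal O(R+\mathcal T_\varepsilon)$ rounds. Every iteration except the last lowers $\Phi$ by more than $\varepsilon^2/(64L)$. Hence there are at most $1+64L\Delta/\varepsilon^2$ iterations.

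Let $z$ be the output, $z'=\mathrm{Step}(z,z)$ and $\Gamma=P_z(z)-P_z(z^+)$. Since $\Phi(z')\le P_z(z')$ and $P_z(z)=\Phi(z)$, Lemma 3.2 and the stopping rule give

$$\frac\Gamma4\le\Phi(z)-\Phi(z')+\frac\delta2\le\frac{\varepsilon^2}{32L}.$$

Therefore $\frac L2\|z-z^+\|^2\le\Gamma\le\varepsilon^2/(8L)$, so $z$ is $\varepsilon$-stationary.

For the second claim, run HPD with accuracy $\varepsilon/2$. Convexity of the $h_i$ gives $\mathcal T_{\varepsilon/2}\le2\mathcal T_\varepsilon$. The output $z$ satisfies $\|\nabla\Phi(z^+)\|\le\varepsilon/2$ and $\Gamma\le\varepsilon^2/(32L)$.

Now use a hub attaining $\mathcal T_0$ and take $\tilde\kappa_i=\kappa_i$, so that $\delta=0$ and $I\le\mathcal T_0^2+3R^2$. Starting from $u=z$, repeat $u\leftarrow\mathrm{Step}(z,u)$. After $j$ repetitions, Lemma 3.2 and strong convexity give

$$\|u-z^+\|\le(3/4)^{j/2}\,\frac{\varepsilon}{4L}.$$

By Lemma 2.1 and (2.1), $\nabla\Phi$ is $L(1+\bar\kappa)$-Lipschitz. So $j=\mathcal O(\log\bar\kappa)$ suffices. ∎

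**Theorem 4.2.** *Let $\mathcal G$ be $\alpha$-decomposable. Fix a profile and an accuracy with $\mathcal T_\varepsilon\ge70000\,\alpha R$ and $L\Delta\ge10^5\varepsilon^2$. There is an instance satisfying Assumption 2.2 on which every zero-respecting algorithm needs*

$$\Omega\Big(\frac{\mathcal T_\varepsilon}{\alpha}\cdot\frac{L\Delta}{\varepsilon^2}\Big)$$

*rounds to output an $\varepsilon$-stationary point with positive probability. The same holds for a point with $\|\nabla\Phi\|\le\varepsilon$. The hidden constant is numerical.*

*Proof.* Take $\phi$ from Lemma 3.3. Then $S(\phi)\ge1024R$. The choice $M=16\lfloor S(\phi)/1024\rfloor$ satisfies (3.1) and $M\ge S(\phi)/128$. By Lemmas 3.5 and 3.6, at least $KM/8$ rounds are needed. ∎

**Corollary 4.3 (optimality).** *Let $L\Delta/\varepsilon^2$ exceed a sufficiently large constant. On paths, rings and grids of fixed dimension, every profile satisfies*

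$$\mathcal C_\varepsilon=\Theta\Big((R+\mathcal T_\varepsilon)\frac{L\Delta}{\varepsilon^2}\Big). \tag{4.1}$$

*On graphs excluding a fixed minor, and on graphs of bounded doubling dimension, (4.1) holds whenever $\mathcal T_\varepsilon/R$ exceeds a constant. On an arbitrary graph, it holds up to a factor $\mathcal O(\log n)$ whenever $\mathcal T_\varepsilon/(R\log n)$ exceeds a constant. All constants depend only on the class of graphs.*

*Proof.* The last two claims follow from Theorems 4.1 and 4.2 and the bounds on $\alpha$ in Section 2.1.

Paths, rings and grids have $\alpha=\mathcal O(1)$. They also satisfy the hypothesis of Lemma 3.7 with constant $\nu$: take two opposite arcs of the ring, or two end slabs along the longest side of the path or grid. Use Theorem 4.2 when $\mathcal T_\varepsilon\ge70000\,\alpha R$, and Lemma 3.7 otherwise. ∎

**Corollary 4.4 (one merely concave maximizer is free).** *Fix any graph, any profile, $L$ and $\Delta>0$. As $\varepsilon\to0$,*

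$$
\mathcal C_\varepsilon=\begin{cases}\Theta(\varepsilon^{-2})&\text{if at most one agent has }\mu_i=0,\\ \Theta(\varepsilon^{-3})&\text{otherwise.}\end{cases}
$$

*Proof.* In the first case, place the hub at the exceptional agent, if there is one. This gives $\mathcal T_\varepsilon\le\mathcal T_0<\infty$. Apply Theorem 4.1, and Lemma 3.7 with $\nu=1/n$.

In the second case, every hub misses an agent with $\mu_i=0$. Hence

$$\frac{2L\min_iD_i}{n\varepsilon}\le\mathcal T_\varepsilon\le\frac{2LR\bar D}{\varepsilon}.$$

Theorems 4.1 and 4.2 both apply for small $\varepsilon$. ∎

**Remark 4.1.** In the NC-SC setting of [1], take a ring or a grid and let $\varepsilon$ be small. The optimal number of rounds for $\|\nabla\Phi\|\le\varepsilon$ is then

$$\Theta\left(\min_v\Big(\frac1n\sum_i\kappa_i\,\rho(v,i)^2\Big)^{1/2}\frac{L\Delta}{\varepsilon^2}\right).$$

The term $R$ is absorbed because $\kappa_i\ge2$ and a constant fraction of the agents lie at distance $\Omega(R)$ from any hub.

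## 5 Example

We evaluate (4.1) on a ring, the topology used in the experiments of [1]. Suppose $m$ *hard* agents have condition number $\kappa\le\infty$ and diameter $D$, while all others have $\kappa_i=2$. By the triangle inequality, the other agents change $\mathcal T_\varepsilon$ by at most $\sqrt2R$.

If $m=1$, then $\mathcal C_\varepsilon=\Theta(nL\Delta/\varepsilon^2)$, whatever $\kappa$ and $D$ are. All three baselines in Table 1 diverge as $\kappa,D\to\infty$.

Now place $m\ge2$ hard agents at positions $r,2r,\dots,mr$, where $mr\le n$. From a hub among them, all hard agents are within distance $mr$. From any hub, at least $\lfloor m/2\rfloor$ of them are at distance at least $mr/4$. So (1.2) gives

$$\mathcal C_\varepsilon=\Theta\left(\Big[n+mr\min\Big\{\sqrt{\frac{m\kappa}n},\ \frac{mLD}{n\varepsilon}\Big\}\Big]\frac{L\Delta}{\varepsilon^2}\right).$$

When the second term dominates, spreading the hard agents evenly costs a factor of order $n/m$ more than seating them together. The graph and the list of local parameters are the same in both placements.

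The shared-variable problem behaves differently. If all agents share $y$ and $\mathcal Y$, and $m\le n/2$, the averaged function is $L/4$-strongly concave. Gradient descent ascent [3] over a spanning tree then takes $\mathcal O(n\varepsilon^{-2})$ rounds for every $\kappa$ and every placement. Private maximizers can therefore require far more communication than a shared one, although they are never transmitted.

## 6 Conclusion

For Problem (1.1), the cost of a private maximizer is set jointly by its conditioning, the size of its constraint set and its distance from a hub. The quantity $\mathcal T_\varepsilon$ combines the three, and it determines the communication complexity for every profile on paths, rings and grids.

We do not close the factor $\mathcal O(\log n)$ on general graphs. We also do not settle the regime $\mathcal T_\varepsilon=\mathcal O(\alpha R)$ on graphs without two large distant groups. The lower bounds are for zero-respecting algorithms, and we make no claim about the number of local gradient evaluations.

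## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

The lower bound follows from $\Phi_i(u+w)\ge f_i(u+w,\hat y_i(u))$ and smoothness.

For the upper bound, take $y\in\mathcal Y_i$ and let $t=\|y-\hat y_i(u)\|\le D_i$. Strong concavity and optimality give $f_i(u,y)\le\Phi_i(u)-\mu_it^2/2$. Also $\|\nabla_xf_i(u,y)-g_i\|\le Lt$. Hence

$$f_i(u+w,y)\le\Phi_i(u)+\langle g_i,w\rangle+\frac L2\|w\|^2+Lt\|w\|-\frac{\mu_i}2t^2.$$

Maximizing over $y$ proves the claim. ∎

### A.2 Proof of Lemma 3.1

Expanding the definitions gives

$$P_z(u+w)-P_z(u)=\langle g,w\rangle+\frac1n\sum_iB_i(w). \tag{A.1}$$

By convexity,

$$B_i(\tfrac12w_v)\le\tfrac12B_i(w_i)+\tfrac12B_i(w_v-w_i).$$

For $i=v$ the last term is zero, which is why the parameters of the hub never enter. For the other agents, Lemma 2.1 gives

$$\frac1n\sum_{i\ne v}B_i(w_v-w_i)\le\delta+\frac L{2n}\sum_{i\ne v}(\tilde\kappa_i+3)\|w_v-w_i\|^2.$$

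By Cauchy–Schwarz, $\|w_v-w_i\|^2$ is at most $r_i$ times the sum of the squared differences along the path from $i$ to $v$. By the definition of $c_e$, the right side is therefore at most

$$\delta+\frac12\sum_{e=\{i,j\}}c_e\|w_i-w_j\|^2.$$

Substituting into (A.1) with $w=\frac12w_v$ completes the proof. ∎

### A.3 Proof of Lemma 3.2

Let $\|\mathbf w\|_m^2=\sum_im_i\|w_i\|^2$. Since $\sum_ec_e\|w_i-w_j\|^2\le\|\mathbf w\|_m^2$, the linear and quadratic terms of $J$ form a convex function that is $1$-smooth in this norm. The point $\mathbf w^{t+1}$ is the proximal gradient step from $\mathbf b$. Thus, for every $\mathbf w'$,

$$J(\mathbf w^{t+1})\le J(\mathbf w')+\tfrac12\|\mathbf w'-\mathbf b\|_m^2-\tfrac12\|\mathbf w'-\mathbf w^{t+1}\|_m^2.$$

Let $\mathbf a$ have all components equal to $z^+-u$, and put $e_t=J(\mathbf w^t)-J(\mathbf a)$. Take $\mathbf w'=\mathbf w^t+(\mathbf a-\mathbf w^t)/\gamma_t$. Convexity of $J$ gives

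$$\gamma_t^2e_{t+1}\le(\gamma_t^2-\gamma_t)e_t+\tfrac12\|\mathbf a-\mathbf s^t\|_m^2-\tfrac12\|\mathbf a-\mathbf s^{t+1}\|_m^2.$$

We have $\gamma_0=1$ and $\gamma_t^2-\gamma_t=\gamma_{t-1}^2$, so these inequalities telescope whatever the signs of the $e_t$.

Let $\Gamma=P_z(u)-P_z(z^+)\ge\frac L2\|z^+-u\|^2$. Using $\gamma_{N-1}\ge N/2$ and (2.3), we obtain

$$e_N\le\frac{2\|\mathbf a\|_m^2}{N^2}=\frac{8LI\|z^+-u\|^2}{N^2}\le\frac{16I\,\Gamma}{N^2}\le\frac\Gamma2.$$

By (A.1), $J(\mathbf a)=-\Gamma$. Hence $J(\mathbf w^N)\le-\Gamma/2$, and Lemma 3.1 gives the result. ∎

### A.4 Proof of Lemma 3.3

Let $S^*$ be the maximum of $S$ over integer-valued $1$-Lipschitz functions on $(\mathcal N,\rho)$. After a shift, any such function takes values in $\{0,\dots,R\}$. It suffices to show $\mathcal T_\varepsilon\le68\alpha S^*$.

A real $1$-Lipschitz function $\phi$ is the mean of the $1$-Lipschitz functions $\lfloor\phi+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. Since $S$ is convex, $S(\phi)\le S^*$ holds for real $\phi$ as well.

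Set $s=\mathcal T_\varepsilon/\|\mathbf 1\|_\varepsilon$. Draw a partition at scale $s/4$, and give each cell an independent fair bit. If $i$ lies in the cell $C$, put

$$\zeta_i=\mathrm{bit}(C)\cdot\min\{\rho(i,\mathcal N\setminus C),\ s/(4\alpha)\},$$

with $\rho(i,\emptyset)=\infty$. This function is $1$-Lipschitz within each cell. For $i,j$ in different cells, both values lie in $[0,\rho(i,j)]$. So it is $1$-Lipschitz everywhere.

If $\rho(i,j)>s/4$, then $i$ and $j$ lie in different cells. With probability at least $1/8$ we then have $\zeta_i=s/(4\alpha)$ and $\zeta_j=0$. Hence $\mathbb E|\zeta_i-\zeta_j|\ge s/(32\alpha)$.

Let $a(\zeta)$ attain $S(\zeta)$, and put $e_i=\mathbb E|\zeta_i-a(\zeta)|$. Convexity of the norm gives $\|e\|_\varepsilon\le S^*$. Let $v$ minimize $e_v$. Since $2e_i\ge e_i+e_v\ge\mathbb E|\zeta_i-\zeta_v|$,

$$e_i\ge\frac{s}{64\alpha}\qquad\text{whenever }\rho(v,i)>\frac s4. \tag{A.2}$$

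Choose $a$ with $\|\rho(v,\cdot)-a\mathbf 1\|_\varepsilon\le S^*$. If $|a|\le s/2$, then

$$\mathcal T_\varepsilon\le\|\rho(v,\cdot)\|_\varepsilon\le S^*+\mathcal T_\varepsilon/2,$$

and we are done. Otherwise $|\rho(v,i)-a|\ge s/4$ whenever $\rho(v,i)\le s/4$. Together with (A.2), this gives

$$s\le4|\rho(v,i)-a|+64\alpha e_i\qquad\text{for all }i.$$

Taking norms yields $\mathcal T_\varepsilon\le(4+64\alpha)S^*\le68\alpha S^*$. ∎

### A.5 Proof of Lemma 3.4

Take two agents with $r=\phi_j-\phi_i\ge1$, and let $Z=\theta(\phi_j)-\theta(\phi_i)$. The fractional part $\xi'$ of $\xi_1\phi_i+\xi_2$ is uniform and independent of $\xi_1$. Therefore

$$Z=\lfloor\xi_1r+\xi'\rfloor=\lfloor\xi_1r\rfloor+\lfloor\{\xi_1r\}+\xi'\rfloor$$

is the sum of a uniform variable on $\{0,\dots,r-1\}$ and an independent fair bit. For $2\pi/M\le\omega\le\pi$, it follows that

$$
|\mathbb Ee^{\mathrm i\omega Z}|=\frac{|\sin(r\omega/2)|\cos(\omega/2)}{r\sin(\omega/2)}
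\le\frac{|\sin(r\omega/2)|}{r\omega/2}
\le\frac{\sin(\pi r/M)}{\pi r/M}
\le1-\frac{r^2}{M^2}=:\chi.
$$

The second inequality holds because $|\sin t|/t$ decreases on $(0,\pi/2]$ and is at most $2/\pi$ afterwards. The third uses $\sin t/t\le1-t^2/7$ for $0<t\le\pi/16$.

The clock $\tau_i$ is uniform on $\mathbb Z_M$ and independent of $Z$, and $\tau_j=\tau_i+Z$. By Fourier expansion on $\mathbb Z_M$, a mean-zero function of $\tau_i$ and a mean-zero function of $\tau_j$ have correlation at most $\chi$ in absolute value.

Let $w\in\mathcal H$ have mean zero. Put $w'=\mathbb E[w\mid\tau_i]$, $w''=\mathbb E[w\mid\tau_j]$ and $X=\|w'\|^2+\|w''\|^2$. Then

$$X=\langle w,w'+w''\rangle\le\|w\|\sqrt{(1+\chi)X},$$

so $X\le(1+\chi)\|w\|^2$. Consequently,

$$\|A_iw\|^2+\|A_jw\|^2=2\|w\|^2-X\ge\frac{r^2}{M^2}\|w\|^2.$$

The operators $A_i$ vanish on constants. Summing over the blocks of $x_\perp$ and taking square roots gives, for all $i$ and $j$,

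$$\|A_ix\|+\|A_jx\|\ge\frac{|\phi_i-\phi_j|}{M}\|x_\perp\|.$$

The lemma is trivial if $x_\perp=0$. Otherwise the closed intervals with centers $\phi_i$ and radii $M\|A_ix\|/\|x_\perp\|$ intersect pairwise. They therefore have a common point $a$. ∎

### A.6 Proof of Lemma 3.5

*The assumptions.* The linear map $x\mapsto(p_k,q_k)_{k=1}^K$ has norm $2/\sigma$, and each $p_k$ or $q_k$ occurs in at most one term of $F$. So $\nabla F$ is Lipschitz with constant

$$6\varepsilon\sigma\cdot21\cdot\frac4{\sigma^2}\le\frac L4.$$

The other two terms of $f_i$ contribute at most $L/4$ and $L/2$. The concavity and diameter conditions hold by construction.

Maximizing over $y$ gives $\Phi=F+U$, where

$$U(x)=\frac1{4n}\sum_ih_i\big(\tfrac12\|A_ix\|\big).$$

The function $U$ is convex and nonnegative, with $U(0)=0$ and $U(x)=U(x_\perp)$. Since $F(0)<0$, (3.2) yields $\Phi(0)-\inf\Phi\le6\pi\varepsilon\sigma K\le\Delta$.

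*Growth of $U$.* Suppose $\|x_\perp\|\ge\varepsilon/L$, and put $\Lambda=32L\|x_\perp\|/\varepsilon\ge1$. Take $a$ from Lemma 3.4, and let $T=\|\phi-a\mathbf 1\|_\varepsilon\ge S(\phi)\ge64M$. Then

$$\tfrac12\|A_ix\|\ge\Lambda\,\frac{\varepsilon|\phi_i-a|}{LT}.$$

Convexity gives $h_i(\Lambda s)\ge\Lambda h_i(s)$. Using equality in (2.2), we obtain

$$U(x)\ge\frac\Lambda4\cdot\frac{\varepsilon^2}{2L}=4\varepsilon\|x_\perp\|\qquad\text{whenever }\|x_\perp\|\ge\frac\varepsilon L. \tag{A.3}$$

*No small subgradient when $|q_K(x)|<1$.* Suppose that $|q_K(x)|<1$ and that $\|\nabla F(x)+g'\|\le\varepsilon$ for some $g'\in\partial U(x)$. Since $U$ depends only on $x_\perp$, we have $\Pi g'=0$. Hence $\|\Pi\nabla F(x)\|\le\varepsilon$.

By (3.2), block $k$ of $\nabla F(x)$ equals $-4(\beta_k\mathbb 1_{\rm In}+\beta_k'\mathbb 1_{\rm Out})$, where

$$\beta_k=\frac{6\varepsilon\,\psi(|q_{k-1}|)}{1+p_k^2}\ge0,\qquad\beta_k'\ge0.$$

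This block has mean $-(\beta_k+\beta_k')$ and norm $2(\beta_k^2+\beta_k'^2)^{1/2}$. Because both coefficients are nonnegative,

$$\beta_k\le\varepsilon\ \text{ for all }k,\qquad\|\nabla F(x)\|\le2\|\Pi\nabla F(x)\|\le2\varepsilon. \tag{A.4}$$

Thus $\|g'\|\le3\varepsilon$, and convexity gives $U(x)\le\langle g',x_\perp\rangle\le3\varepsilon\|x_\perp\|$. By (A.3), $\|x_\perp\|<\varepsilon/L$. Consequently,

$$|p_k-q_k|\le\frac{2\sqrt2\,\|x_\perp\|}\sigma<1\qquad\text{for all }k.$$

Let $k\ge1$ be the first index with $|q_k|<1$. Then $|q_{k-1}|\ge1$ and $|p_k|<2$, so $\beta_k>6\varepsilon/5$. This contradicts (A.4).

*Stationarity.* Suppose $q_K(x)=0$ and $x$ is $\varepsilon$-stationary. Then $|q_K(x^+)|\le2\|x-x^+\|/\sigma<1$, while $2L(x-x^+)\in\partial\Phi(x^+)$ has norm at most $\varepsilon$. The previous step excludes this. ∎

### A.7 Proof of Lemma 3.6

Call a coordinate subspace $E$ *closed for agent $i$* if $A_iE\subseteq E$ and $\nabla F(E)\subseteq E$. We first check that all local operations at points of $E\times E$ then return vectors in $E$.

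This is immediate for $\nabla f_i$ and for projection onto a centered ball. It holds for $\hat y_i(x)$, which is a multiple of $A_ix$.

For the proximal map, let $u$ minimize the strongly convex proximal objective over $E$. Some subgradient

$$\nabla F(u)+\tfrac L4A_iy+(u-x)/\eta,$$

with $y$ a maximizer of $f_i(u,\cdot)$, is then orthogonal to $E$. The projection of $y$ onto $E$ is also a maximizer, because $A_iu\in E$. Since $A_i$ is symmetric, it commutes with this projection. Replacing $y$ by its projection therefore gives the subgradient $0$. So $u\in E$ is the unconstrained proximal point.

Next, let $|\tau|$ denote cyclic distance to $0$ in $\mathbb Z_M$. Since $0\le\theta(\phi_i)\le R\le M/16$,

$$\mathrm{In}\subseteq\{|\tau_i|\le3M/16\},\qquad\mathrm{Out}\subseteq\{|\tau_i|\ge5M/16\}. \tag{A.5}$$

Write $t=(k-1)M/8+l$ with $1\le k\le K$ and $0\le l<M/8$. Let $E_i^t$ consist of the vectors whose blocks after $k$ vanish and whose block $k$ is supported on $\{|\tau_i|\le3M/16+l\}$.

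This subspace is closed for agent $i$. It is invariant under $A_i$, because the allowed support is a union of level sets of $\tau_i$. By (A.5), $q_k=\dots=q_K=0$ on $E_i^t$. By (3.2), $\nabla F$ is then supported on the blocks before $k$ and on the part $\mathrm{In}$ of block $k$, and these lie in $E_i^t$.

The clocks of neighbors differ by at most one. Hence $E_j^t\subseteq E_i^{t+1}$ whenever $j=i$ or $j$ is a neighbor of $i$. This also holds when $t+1$ starts a new block. By induction, after $t<KM/8$ rounds and any local work, all coordinates known to agent $i$ belong to $E_i^t$. On this subspace $q_K=0$. ∎

### A.8 Proof of Lemma 3.7

Here let $\sigma=2400\varepsilon/(\nu L)$ and $K=\lfloor\nu L\Delta/(46000\varepsilon^2)\rfloor\ge2$. For $x\in\mathbb R^K$, with $x_0=\sigma$, put

$$\Phi(x)=6\varepsilon\sigma\sum_{k=1}^KG(x_{k-1}/\sigma,\ x_k/\sigma).$$

Give the odd terms to every agent of one group and the even terms to every agent of the other, multiplied by $n$ over the size of the group. Give all remaining agents zero. To form $f_i$, subtract $\mu_iy^2/2$ with $|y|\le D_i/2$. The smoothness constant in $x$ is at most $126\varepsilon/(\nu\sigma)\le L$, and the initial gap is at most $6\pi\varepsilon\sigma K\le\Delta$.

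If $|x_K|<\sigma$, take the first $k$ with $|x_k|<\sigma$. By (3.2), $\partial_k\Phi(x)\le-3\varepsilon$. As in Appendix A.6, both stationarity criteria therefore fail when $x_K=0$.

If an agent does not hold term $k$, its gradient maps the span of the first $k-1$ coordinates into itself. By the argument in Appendix A.7 with $A_i=0$, so do all its local operations. Such an agent can first learn a coordinate of index at least $k$ only from a neighbor.

Let $t_k$ be the number of rounds after which some agent first knows a coordinate of index at least $k$. After $t$ rounds, every agent with this knowledge is within $t-t_k$ hops of the group holding term $k$. At time $t_{k+1}$, an agent of the other group has this knowledge. Hence $t_{k+1}\ge t_k+\nu R$, and so $t_K\ge(K-1)\nu R$. ∎
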